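# FedLadder: Federated Learning under First-Moment Dissimilarity via Multi-Scale Local Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem of FedDC measures heterogeneity by a second moment $B_2$ of the client gradients. It gives at best $O(\beta B_2^2\Delta/\epsilon^2)$ rounds, and it needs order $B_2^2$ active clients. However, $B_2$ can grow with the number of clients even on separable data. We propose FedLadder, in which each client reports its local drift at several penalty weights and the server chooses among the reports. Let $B_1\le B_p$ be the first and $p$-th moments of dissimilarity, with $1<p\le2$, and let $-\beta_d$ bound the local curvature from below. With any number $C$ of active clients, FedLadder finds a nearly stationary point in

$$O_p\Big(\Big(B_1+\frac{B_p^{p/(p-1)}}{C}\Big)\frac{\beta_d\Delta}{\epsilon^2}\Big)$$

rounds, with no dependence on smoothness. Under full participation the second term disappears and a first moment is enough. We prove matching lower bounds for all randomized methods with local gradient and proximal oracles.

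## 1. Introduction

In federated learning (FL), $N$ clients minimize their average loss through a server that reaches $C$ of them per round. With non-iid data, local training pulls the clients in different directions. Gao et al. [1] proposed FedDC, which tracks this drift and controls it with a penalty weight shared by all clients.

Their main theorem is a descent inequality for $\beta$-smooth losses with $\nabla^2L_i\succeq-\beta_dI$ and $\mathbb E_i\|\nabla L_i\|^2\le B_2^2\|\nabla L\|^2$. The descent coefficient at the end of their proof is $O(1/(\beta B_2^2))$, and it is positive only if $C>2B_2^2$. Reaching gradient norm $\epsilon$ from an initial gap $\Delta$ therefore takes order $\beta B_2^2\Delta/\epsilon^2$ rounds at best under this guarantee.

A second moment is sensitive to a few poorly fitted clients. If only one client has a nonzero gradient at some model, then $B_2\ge\sqrt N$. The participation requirement then fails even for $C=N$. The first moment $B_1$ can remain constant on the same problem.

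We show that $B_1$ governs the sequential cost of training. Higher moments enter only through a sampling cost that is divided by $C$. The theorem of [1] improves in three ways.

- **Weaker assumptions.** We need no smoothness and no minimum number of active clients. Any moment $p>1$ suffices, and $p=1$ suffices under full participation.
- **A faster rate.** In the participation regime of [1], the factor $\beta B_2^2$ becomes $\min\{B_1\beta_d,\sqrt{\beta\beta_d}\}$.
- **Optimality.** This factor cannot be improved by more than a constant. For large $N$ and $\beta$, neither can the sampling term.

These guarantees are for a new method, not for the original FedDC iteration.

## 2. Related Work

The proof in [1] follows that of FedProx [2]. Its dissimilarity condition is also called strong growth [5], and under it minibatch SGD needs $O(\beta(1+B_2^2/C)\Delta/\epsilon^2)$ rounds. SCAFFOLD [3] and FedDyn [4] remove the condition at the price of factors $\beta(N/C)^{2/3}$ and $\beta N/C$. For component gradient queries, the optimal factor is $\beta\sqrt N$ [6]. Accelerated proximal methods use the lower curvature bound and reach $\sqrt{\beta\beta_d}$ under full participation, up to logarithms [7, 8]. *All these bounds diverge as $\beta\to\infty$.*

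For Lipschitz weakly convex losses, Davis and Drusvyatskiy [9] obtain $O(\epsilon^{-4})$ steps without smoothness. Yuan and Li [10] prove this rate for FedProx, and Li and Pan [11] show that it is optimal for subgradient oracles. Proximal oracles allow smoothing followed by acceleration [12, 13, 14]. Novoselov et al. [15] use this idea in convex FL under interpolation. These are the closest techniques to ours. They use one smoothing parameter, so the bias is controlled by a second moment or a uniform gradient bound. When $B_1$ is comparable to $B_2$, our upper bound is essentially a combination of these techniques. *The new ingredient is a server step that competes with every assignment of smoothing parameters to clients, and this is what replaces $B_2$ by $B_1$.*

We also borrow several tools. Maxima of affine minorants come from bundle methods, whose adaptivity to smoothness was shown by Lan [16]. Our inner loop is a form of gradient sliding [17]. The selection rule among independent runs is from [18, 19], and the exponent $p/(p-1)$ is familiar from heavy-tailed optimization [18, 20]. The lower bound uses the odd–even splitting of [21], a chain modeled on [22], and the flat regions and random rotations of [13]. It additionally needs a dissimilarity estimate that holds at every point.

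## 3. Dissimilarity in Federated Learning

The goal is to minimize $L=\mathbb E_iL_i$ on $\mathbb R^d$, where $i$ is uniform on $[N]$. Each round activates a uniformly random set of $C$ clients, independently of the past. We write $\rho=\beta_d>0$ and $p'=p/(p-1)$.

**A1: Curvature.** Each $L_i$ is differentiable and $L_i+\frac\rho2\|\cdot\|^2$ is convex. Its gradient is $\beta$-Lipschitz for some $\beta\in[\rho,\infty]$, where $\beta=\infty$ imposes no condition. The initial model satisfies $L(z^0)-\inf L\le\Delta$.

**A2: Moment dissimilarity.** There are $p\in(1,2]$, $1\le B_1\le B_p$ and $\sigma\ge0$ such that, for all $w$ and $r\in\{1,p\}$,

$$\big(\mathbb E_i\|\nabla L_i(w)\|^r\big)^{1/r}\le B_r\,g(w),\qquad g(w)=\max\{\|\nabla L(w)\|,\sigma\}.$$

The condition of [1] gives A2 with $p=2$, $\sigma=0$ and $B_1\le B_2$. The bound for $r=1$ alone implies A2 with $B_2=\sqrt NB_1$.

**Stationarity.** As in [9], let

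$$M(z)=\min_x\{L(x)+\rho\|x-z\|^2\},$$

with minimizer $\hat z$. Put $G(z)=\nabla L(\hat z)=2\rho(z-\hat z)$. A small $G(z)$ means that $z$ is close to a point with a small gradient. Strong convexity gives $\|G(z)\|\le2\|\nabla L(z)\|$. For smooth losses we will also bound $\nabla L$ at the output itself.

**A simple example.** Let $L_i(w)$ be the average of $\phi(\langle a,w\rangle)$ over the signed feature vectors $a$ of client $i$, with $\|a\|\le1$. The loss $\phi$ is nonincreasing and may be non-convex. Suppose a unit vector $u$ has margin $\langle a,u\rangle\ge m>0$ on all examples. Then $\langle-\nabla L_i,u\rangle\ge m\|\nabla L_i\|$. Averaging gives $B_1\le1/m$ for every partition of the data.

Now suppose $\phi$ vanishes on $[1,\infty)$ and $\phi'(0)<0$. Give client $i$ the single vector $(e_0+e_i)/\sqrt2$, with the $e_j$ orthonormal. At $w=\sqrt2\sum_{j\in[N]\setminus\{i\}}e_j$, only client $i$ has a nonzero gradient. Thus, with $\sigma=0$,

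$$B_1\le\sqrt2,\qquad B_2\ge\sqrt N.$$

*Every client is the outlier at some model, so the outliers cannot be singled out in advance.*

## 4. Proposed Method

Training proceeds in stages, each anchored at the current global model $z$. Set $\delta=10^{-5}$ and

$$B_*=\min\{B_1,\sqrt{\beta/\rho}\},\qquad K=\lceil B_*/\delta\rceil,$$

$$H=(B_p^p/\delta^2)^{1/(p-1)},\qquad b=\max\{K,\lceil H/K\rceil\}.$$

The *ladder* consists of the weights $\alpha_{\min},2\alpha_{\min},4\alpha_{\min},\dots$ that do not exceed $\alpha_{\max}$, where

$$\alpha_{\min}=\delta\rho K^2/16,\qquad \alpha_{\max}=\delta\rho Kb/4.$$

It has $O_p(\log 2B_p)$ elements. We have not optimized the constants.

### 4.1. Objectives in FedLadder

Let $\psi(x)=\frac\rho2\|x-z\|^2$ and $f_i=L_i+\psi$. Each $f_i$ is convex, and $\hat z$ minimizes $\mathbb E_if_i+\psi$.

**Updating the local models.** Given a query $w$, client $i$ approximately minimizes $f_i(\theta)+\frac\alpha2\|\theta-w\|^2$ for each $\alpha$ on the ladder. It may use any deterministic solver whose output satisfies

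$$\|u+\alpha(\theta-w)\|\le\frac{\|u\|}{2\sqrt K},\qquad u=\nabla f_i(\theta).\tag{1}$$

**Reporting the drifts.** For each $\alpha$, the client uploads the affine function, or *cut*,

$$c_{i,\alpha}(x)=f_i(\theta)+\langle u,x-\theta\rangle-\frac{\|u\|^2}{4\alpha}.\tag{2}$$

For an exact solve, the slope $u$ is $\alpha$ times the local drift $w-\theta$.

### 4.2. Training Process

Put $\tau_k=2/(k+1)$ and $a_k=2k/(\delta\rho K(K+1))$. Let $\pi_1,\dots,\pi_b$ be proportional to $(1+1/b)^j$ and sum to one.

**One run.** Start from $x_0=v_0=z$. For $k=1,\dots,K$:

1. Set $w_k=(1-\tau_k)v_{k-1}+\tau_kx_{k-1}$. Collect the cuts at $w_k$ from independent uniform clients $i_1,\dots,i_b$.
2. On the server, set $y_0=x_{k-1}$. For $j=1,\dots,b$, compute
$$y_j'=\arg\min_y\Big\{a_k\psi(y)+\tfrac12\|y-x_{k-1}\|^2+\tfrac b2\|y-y_{j-1}\|^2\Big\},\qquad y_j=y_j'-\frac{a_k}{b+1}u_j.$$
Here $u_j$ is the slope of the cut of client $i_j$ that is **largest at $y_j'$**.
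3. Set $x_k=y_b$, $\bar x_k=\sum_j\pi_jy_j'$ and $v_k=(1-\tau_k)v_{k-1}+\tau_k\bar x_k$.

The run returns $v_K$.

**Updating the global model.** A stage makes five independent runs. The next anchor is their *central point*, the one with the smallest distance to its second nearest neighbor among the other four. After $T$ stages, the output is drawn uniformly from $z^0,\dots,z^{T-1}$.

Only step 1 communicates, and it costs $\lceil b/C\rceil$ rounds. Indeed, one active set supplies $C$ independent uniform indices: draw $C$ auxiliary uniform labels from $[N]$ and map their distinct values into the active set by a uniform injection. If $C=N$, the server holds all cuts after one round and can sample any number of indices itself.

### 4.3. Convergence of FedLadder

**Theorem 1: Convergence in the non-convex case.** Under A1 and A2, for every $1\le C\le N$,

$$\mathbb E[M(z^{t+1})\mid z^t]\le M(z^t)-\frac{\|G(z^t)\|^2-\sigma^2}{8\rho}.\tag{3}$$

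Let $10\sigma\le\epsilon\le\sqrt{\rho\Delta}$ and $T=\lceil300\rho\Delta/\epsilon^2\rceil$. Then the output satisfies $\mathbb E\|G(z)\|^2\le\epsilon^2$, and the number of rounds is

$$O_p\Big(\Big(B_*+\frac{B_p^{p'}}C\Big)\frac{\rho\Delta}{\epsilon^2}\Big).\tag{4}$$

If $\kappa=\beta/\rho$ is finite, a further $O_p((1+B_p^{p'}/C)\kappa\log2\kappa)$ rounds give a model $w$ with $\mathbb E\|\nabla L(w)\|^2\le\epsilon^2$.

If $C=N$, the terms $B_p^{p'}/C$ are absent, the constants are universal, and only the first-moment bound is needed.

For the lower bound, a *method* is any randomized protocol of the following form. Each active client sees the transcript of all earlier rounds and makes at most $Q$ adaptive queries to its own loss, where $Q$ is any finite number. A query returns a value and a gradient, or the exact minimizer of $L_i+\frac\alpha2\|\cdot-w\|^2$ for chosen $w$ and $\alpha>\rho$. Messages, memory and the output are unrestricted.

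**Theorem 2: Optimality.** Let $N\ge2$, $B_p\ge B_1\ge3200$, $\beta\ge6\rho$ and $\epsilon\le\sqrt{\rho\Delta}/4352$. Suppose a method guarantees $\mathbb E\|G(z)\|^2\le\epsilon^2$, or $\mathbb E\|\nabla L(z)\|^2\le\epsilon^2$, within $R$ rounds on all instances of A1 and A2 with $\sigma=0$, in every dimension.

1. For every $C\le N$, we have $R=\Omega(B_*\rho\Delta/\epsilon^2)$.
2. If $\min\{N,\beta/\rho\}\ge B_p^{p'}$, then also $R=\Omega_p(B_p^{p'}\rho\Delta/(C\epsilon^2))$.

In this parameter range, (4) is therefore tight when $C\ge B_p^{p'}/B_*$, and the full-participation bound is tight as well. For large $N$ and $\beta$, (4) is tight for every $C$. The proofs are in Appendices A and B.

### 4.4. Discussion

Suppose client $i$ uses the penalty $\alpha_i$. The smoothed objective has curvature $\mathbb E_i\alpha_i$ and bias of order $\mathbb E_i[\|\nabla f_i(\hat z)\|^2/\alpha_i]$. With a common penalty, their product is a second moment. With $\alpha_i\propto\|\nabla f_i(\hat z)\|$, it is the square of the first moment. This better choice depends on the unknown point $\hat z$. Taking the largest cut lets us make the choice in the analysis alone.

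The table compares leading terms.

| Method | Participation | Rounds, in units of $\Delta/\epsilon^2$ |
|---|---|---|
| FedProx, FedDC [2, 1] | $C\gtrsim B_2^2$ | $\beta B_2^2$ |
| Minibatch SGD | any $C$ | $\beta(1+B_2^2/C)$ |
| Accelerated proximal point [7] | $C=N$ | $\sqrt{\beta\rho}$, up to logarithms |
| FedLadder | any $C$ | $\min\{B_1\rho,\sqrt{\beta\rho}\}+\rho B_p^{p'}/C$ |
| FedLadder | $C=N$ | $\min\{B_1\rho,\sqrt{\beta\rho}\}$ |

On data with margin $m$, full participation gives $O(\rho\Delta/(m\epsilon^2))$ rounds to near-stationarity, independently of $N$ and $\beta$.

## 5. Conclusion

The first moment of dissimilarity determines the sequential cost of non-convex FL with local proximal solves. Higher moments determine how many clients must be sampled. FedLadder attains both costs, using exact local gradients and logarithmically many vectors per message. We do not claim that the sampling term is optimal when $N$ or $\beta/\rho$ is below $B_p^{p'}$, where variance reduction can help.

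## Appendix A: Convergence Proof of FedLadder

### A.1. Competing with every assignment of penalties

Fix the anchor $z$ and let $f_i^\alpha(v)=\min_\theta\{f_i(\theta)+\frac\alpha2\|\theta-v\|^2\}$. Replacing $f_i$ by its tangent at any point $x$ gives

$$f_i^\alpha(v)\ge f_i(x)+\langle\nabla f_i(x),v-x\rangle-\frac{\|\nabla f_i(x)\|^2}{2\alpha}.\tag{5}$$

**Lemma 1.** Let $c$ be the cut (2), and put $\omega=\|u\|^2/(4\alpha)$ and $\Lambda=\min\{\alpha,2\beta\}$. For all $v$, we have $c(v)\le f_i(v)-\omega$ and

$$c(v)-\omega\le f_i^\alpha(v)\le c(v)-\omega+\Lambda\|v-w\|^2+\omega/K.$$

*Proof.* The first claim is convexity, and the lower bound is (5) at $x=\theta$.

Put $r=\theta-w+u/\alpha$ and $\xi=v-w-r=v-\theta-u/\alpha$. Evaluating the objective that defines $f_i^\alpha(v)$ at $\theta$ gives $c(v)-\omega+\frac\alpha2\|\xi\|^2$. Since $\nabla f_i$ is $2\beta$-Lipschitz, evaluating it at $\theta+\xi$ gives at most $c(v)-\omega+\beta\|\xi\|^2$. Finally, $\frac\Lambda2\|\xi\|^2\le\Lambda\|v-w\|^2+\alpha\|r\|^2$, and (1) gives $\alpha\|r\|^2\le\omega/K$. ∎

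Write $\mathbb E_I$ for the average over a nonempty set $I\subseteq[N]$.

**Lemma 2.** Suppose the indices of a run are independent and uniform on $I$. Fix any ladder weights $(\alpha_i)_{i\in I}$ with $\mathbb E_I\min\{\alpha_i,2\beta\}\le2\alpha_{\min}$. Put $P=\mathbb E_If_i^{\alpha_i}+\psi$ and $\Phi_I=\mathbb E_If_i+\psi$. For every fixed $x$,

$$\mathbb EP(v_K)\le\Phi_I(x)+\delta\rho\|z-x\|^2.$$

*Proof.* Condition on the history before iteration $k$. The cuts that all clients would return at $w_k$ are then fixed. Let $Y_j=\|y_j-x\|^2$. The problem defining $y'_j$ is $(b+1)$-strongly convex, so

$$a_k[\psi(y_j')-\psi(x)]+\tfrac12\|y_j'-x_{k-1}\|^2\le\tfrac12Y_0+\tfrac b2Y_{j-1}-\tfrac{b+1}2\|y_j'-x\|^2.$$

Let $c_j$ be the selected cut. By Lemma 1 and $a_k\alpha_{\max}\le b/2$,

$$a_k[c_j(y_j')-f_{i_j}(x)]\le a_k\langle u_j,y_j'-x\rangle-\frac{a_k^2\|u_j\|^2}{2(b+1)}=\tfrac{b+1}2\big(\|y_j'-x\|^2-Y_j\big).$$

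By the selection rule, $c_j(y_j')\ge c_{i_j,\alpha_{i_j}}(y_j')$. Also, $i_j$ is independent of $y_j'$. In expectation, the bracket on the left is thus at least $\bar c(y_j')-\mathbb E_If_i(x)$, where $\bar c=\mathbb E_Ic_{i,\alpha_i}$.

Add the two inequalities and average with weights $\pi_j$. With $\lambda=(1+1/b)^b\ge2$, we have $\pi_j=(1+1/b)^{j-1}/(b(\lambda-1))$. The right sides telescope to $\chi(Y_0-Y_b)$, where $\chi=\lambda/(2\lambda-2)\le1$. Convexity gives

$$\mathbb E\Big[a_k\big(\bar c(\bar x_k)+\psi(\bar x_k)-\Phi_I(x)\big)+\tfrac12\|\bar x_k-x_{k-1}\|^2\Big]\le\chi\,\mathbb E\big[\|x_{k-1}-x\|^2-\|x_k-x\|^2\big].\tag{6}$$

Let $\bar\omega$ be the average of $\omega$ over the cuts $c_{i,\alpha_i}$. Apply the upper bound of Lemma 1 at $v_k$ and its lower bound at $v_{k-1}$. Since $v_k-w_k=\tau_k(\bar x_k-x_{k-1})$,

$$P(v_k)\le(1-\tau_k)P(v_{k-1})+\tau_k[\bar c(\bar x_k)+\psi(\bar x_k)]+2\alpha_{\min}\tau_k^2\|\bar x_k-x_{k-1}\|^2+(1/K-\tau_k)\bar\omega.$$

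The last term is nonpositive. Put $S_k=a_1+\dots+a_k$. Then $S_k\tau_k=a_k$ and $2\alpha_{\min}S_k\tau_k^2\le1/2$. Multiply by $S_k$, use (6), and sum over $k$. The result follows from $S_0=0$ and $S_K=1/(\delta\rho)$. ∎

### A.2. Heavy tails

Fix a point $x$, and put $g=g(x)$ and $Z_i=\|\nabla L_i(x)\|/g$. If $g(x)=0$, take any $g>0$ and let it tend to zero at the end. For $s\ge1$, define

$$I=\{i:Z_i\le sKb\},\qquad e=\mathbb E_I\nabla L_i(x)-\nabla L(x).$$

Since $Kb\ge H$, we have $\mathbb E_iZ_i^p\le\delta^2(Kb)^{p-1}$. Consequently,

$$\mathbb E_i[Z_i1_{i\notin I}]\le\delta^2,\qquad \Pr(i\notin I)\le\frac{\delta^2}{sKb},\qquad \mathbb E_i[Z_i^21_{i\in I}]\le\delta^2sKb.$$

The set $I$ omits only the largest $Z_i$ and has probability at least $1/2$. Hence

$$\mathbb E_IZ_i\le B_1,\qquad\mathbb E_IZ_i^2\le2\delta^2sKb,\qquad\|e\|\le4\delta^2g.\tag{7}$$

Let $\mathcal E_s$ be the event that $Kb$ independent uniform indices all lie in $I$. It has probability at least $1-\delta^2/s$. Conditionally on it, the indices are independent and uniform on $I$.

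**Lemma 3.** Let $X$ be a random vector, $x$ a fixed vector, and $r>0$. Suppose that for each $s\ge1$ there is an event of probability at least $1-\delta^2/s$, conditionally on which $\mathbb E\|X-x\|^2\le170\delta sr^2$. Then the central point $X^\circ$ of five independent copies satisfies $\mathbb E\|X^\circ-x\|^2\le r^2/8$.

*Proof.* Let $\zeta=\|X-x\|/r$. Markov's inequality gives $\Pr(\zeta>t)\le\delta^2/s+170\delta s/t^2$. Taking $s=\max\{1,t\}$ yields $\Pr(\zeta>t)\le1710\delta/t$ for $t\ge1/10$. The median $\zeta_{(3)}$ of five copies therefore satisfies

$$\mathbb E\zeta_{(3)}^2\le\frac1{100}+\int_{1/10}^\infty20t\Big(\frac{1710\delta}t\Big)^3dt<\frac1{72}.$$

Three copies lie within $r\zeta_{(3)}$ of $x$. So the ball of radius $2r\zeta_{(3)}$ around $X^\circ$ contains at least three copies, and one of them is among the former three. Thus $\|X^\circ-x\|\le3r\zeta_{(3)}$. ∎

### A.3. Proof for Theorem 1

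**Choosing the penalties.** Apply A.2 at $x=\hat z$ and write $G=G(z)$. We have $\nabla\psi(\hat z)=-G/2$, so $\|\nabla f_i(\hat z)\|\le(Z_i+\frac12)g$.

If $B_*=B_1$, let $\alpha_i$ be the largest ladder weight not exceeding $\alpha_{\min}(1+Z_i/B_1)$. Then $\mathbb E_I\alpha_i\le2\alpha_{\min}$, and

$$\frac1{2\alpha_i}\le\frac{B_1}{\alpha_{\min}(B_1+Z_i)}+\frac1{\alpha_{\max}}.$$

Using (7), $K\ge B_1/\delta$ and $Kb\ge\delta^{-2}$, we obtain

$$\mathbb E_I\frac{\|\nabla f_i(\hat z)\|^2}{2\alpha_i}\le g^2\Big(\frac{3B_1^2}{2\alpha_{\min}}+\frac{4\delta^2sKb+1/2}{\alpha_{\max}}\Big)\le\frac{(26+16s)\delta g^2}\rho.\tag{8}$$

Otherwise $B_*=\sqrt{\beta/\rho}$, which gives $\beta\le\alpha_{\min}$. Every assignment is then admissible in Lemma 2. Give all clients the top weight. The final bound in (8) still holds, because the term with $B_1$ is absent.

**Descent.** Condition on $\mathcal E_s$. Combine Lemma 2 with (5), both at $x=\hat z$. Since $\nabla\Phi_I(\hat z)=e$,

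$$\mathbb E\Big[\frac\rho2\|v_K-\hat z\|^2+\langle e,v_K-\hat z\rangle\,\Big|\,\mathcal E_s\Big]\le\frac{\delta\|G\|^2}{4\rho}+\frac{(26+16s)\delta g^2}\rho.$$

The integrand is at least $\frac\rho4\|v_K-\hat z\|^2-\|e\|^2/\rho$. Therefore

$$\mathbb E\big[\|v_K-\hat z\|^2\mid\mathcal E_s\big]\le(105\delta+64\delta^4+64\delta s)\frac{g^2}{\rho^2}\le170\delta s\frac{g^2}{\rho^2}.$$

By Lemma 3, the next anchor $z^+$ satisfies $\mathbb E\|z^+-\hat z\|^2\le g^2/(8\rho^2)$. Moreover,

$$M(z^+)\le L(\hat z)+\rho\|z^+-\hat z\|^2=M(z)-\frac{\|G\|^2}{4\rho}+\rho\|z^+-\hat z\|^2.$$

Since $g^2\le\|G\|^2+\sigma^2$, this proves (3). Summing and using $\inf L\le M\le L$ shows that the output satisfies

$$\mathbb E\|G(z)\|^2\le8\rho\Delta/T+\sigma^2\le\epsilon^2.\tag{9}$$

**Counting rounds.** A stage costs $5K\lceil b/C\rceil\le5K+5Kb/C$ rounds. Here $K=O(B_*)$, and $Kb\le\max\{K^2,H+K\}=O_p(B_p^{p'})$ because $p'\ge2$. This proves (4). If $C=N$, a stage costs $5K$ rounds, and we may take $p=2$ with $B_2=\sqrt NB_1$.

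**The gradient at the output.** Suppose $\beta<\infty$. Fix the output $z$, and put $\Phi=L+\rho\|\cdot-z\|^2$ and $g_*=g(\hat z)$. The function $\Phi$ is $\rho$-strongly convex and $3\beta$-smooth. Since $\rho\|x-\hat z\|\le\|\nabla\Phi(x)\|$,

$$g(x)\le3\|\nabla\Phi(x)\|+g_*.\tag{10}$$

Estimate $\nabla L(x)$ by the central point of five independent means of $Kb$ client gradients. By (7), one mean has mean squared error at most $3\delta^2s\,g(x)^2$ conditionally on $\mathcal E_s$. Lemma 3 with $r=g(x)/5$ bounds the mean squared error of the estimate by $g(x)^2/200$.

Run gradient descent on $\Phi$ from $z$ with this estimate and step $\eta=1/(3\beta)$. Smoothness and (10) give

$$\mathbb E\Phi(x^+)\le\Phi(x)-\frac\eta2\|\nabla\Phi(x)\|^2+\frac{\eta g(x)^2}{400}\le\Phi(x)-\frac\eta4\|\nabla\Phi(x)\|^2+\frac{\eta g_*^2}{200}.$$

By strong convexity, the expected gap contracts by $1-1/(6\kappa)$, up to the last term. It starts at no more than $3\kappa g_*^2/(8\rho)$. After $J=\lceil6\kappa\ln2\kappa\rceil$ steps it is at most $g_*^2/(4\rho)$.

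Let $w$ be uniform among the starting points of the next $J$ steps. Summing the same inequality gives $\mathbb E\|\nabla\Phi(w)\|^2\le(3\kappa/J+1/50)g_*^2\le g_*^2$. By (10) and (9),

$$\mathbb E\|\nabla L(w)\|^2\le20\,\mathbb Eg_*^2\le20(8\rho\Delta/T+2\sigma^2)\le\epsilon^2.$$

Each step costs $5\lceil Kb/C\rceil$ rounds, or one round if $C=N$. ∎

## Appendix B: Proof of Optimality

### B.1. A chain with bounded dissimilarity

Fix integers $n\ge1$ and $D\ge4n$. Let $W(s)=|s|$ for $s\le1/2$ and $W(s)=1-s$ otherwise. Put $V(s)=-\int_0^sW$. Then $V\ge-1/4$ and $|W(s)|=\operatorname{dist}(s,\{0,1\})$. For $x\in\mathbb R^D$, with $x_0=1$, define

$$\Psi(x)=\sum_{j=1}^D\Big[\frac{n^2}2\Big(x_{j-1}-x_j-\frac1{8n}\Big)_+^2+V(x_j)\Big].$$

Let $F_j=n^2(x_{j-1}-x_j-\frac1{8n})_+$, with $F_j=0$ for $j>D$. The gradient $\xi=\nabla\Psi(x)$ satisfies

$$\xi_j=F_{j+1}-F_j-W(x_j).\tag{11}$$

**Lemma 4.** For every $x$:

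1. $\|F\|\le96n\|\xi\|$ and $\|F\|_\infty\le34\sqrt n\|\xi\|$.
2. If some $x_j<1/4$, then $\|\xi\|>\sqrt n/272$.
3. $|W(x_j)|\le35\sqrt n\|\xi\|$ for all $j$. Moreover, $F=0$ if $\|\xi\|\le\xi_*:=1/(560n^{3/2})$.

*Proof.* (1) Let $o_j=(x_j-1)_+$. Summation by parts gives

$$\langle\xi,o\rangle=\sum_jF_j(o_{j-1}-o_j)+\|o\|^2\ge\|o\|^2,$$

because $F_j>0$ implies $x_{j-1}>x_j$. Thus $\xi'=\xi-2o$ has norm at most $3\|\xi\|$. Equation (11) becomes $F_{j+1}=F_j+|W(x_j)|+\xi_j'$.

Extend $\xi'$ by zero and put $\Gamma_j=\sum_{k=j}^{j+8n-1}|\xi_k'|$. We claim that

$$2F_j\le F_{j+8n}+4\Gamma_j.\tag{12}$$

This is clear if $\Gamma_j\ge F_j/2$. Otherwise $F_k>F_j/2$ for $j\le k\le\min\{j+8n,D+1\}$, which forces $j+8n\le D$. The numbers $x_j,\dots,x_{j+8n-1}$ then decrease in steps of at least $h=F_j/(2n^2)$. At most $2n+2\le4n$ of them lie within $nh/2$ of $\{0,1\}$. Their values of $|W|$ therefore sum to at least $2n^2h=F_j$. Hence $F_{j+8n}\ge2F_j-\Gamma_j$, which proves (12).

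Take the $\ell_2$ and $\ell_\infty$ norms in (12). Part 1 follows from $\|\Gamma\|\le8n\|\xi'\|$ and $\|\Gamma\|_\infty\le\sqrt{8n}\|\xi'\|$.

(2) Suppose $\|\xi\|\le\sqrt n/272$. Part 1 gives $x_{j-1}-x_j\le1/(4n)$ for all $j$. Let $k$ be the first index with $x_k<1/4$. Then $k>3n$ and $x_{k-n},\dots,x_{k-1}\in[1/4,1/2]$. Summing (11) over these indices gives $n/4\le35\sqrt n\|\xi\|\le35n/272$, a contradiction.

(3) The first claim follows from (11), part 1 and $F\ge0$. If $\|\xi\|\le\xi_*$, this claim and part 2 put every $x_j$ within $1/(16n)$ of $1$. Hence $F=0$. ∎

### B.2. The client losses

Take two disjoint groups of $qN$ clients each. One group owns the odd indices in $[D]$, the other owns the even indices, and the remaining clients own none.

Let $e_1,\dots,e_D\in\mathbb R^d$ be orthonormal. Write $x_j=\langle e_j,w\rangle$, $\langle w\rangle=\sqrt{1+\|w\|^2}$ and $t(w)=\nu\langle w\rangle$. Define

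$$E_j(w)=\frac{n^2}2\Big(x_{j-1}-x_j-\frac1{8n}-2t\Big)_+^2,\qquad U_j(w)=V\big((x_j-t)_+\big)+\tfrac12(-x_j-t)_+^2,$$

$$L_i(w)=\frac\mu2\|w\|^2+\sum_jU_j(w)+\frac1q\sum_{j\text{ owned by }i}E_j(w).$$

We choose $\mu\in(0,1]$ small, and then $\nu>0$ much smaller. These choices, and the constants in $O(\cdot)$ in this subsection, depend on $n,D,q$ but not on $d$ or the $e_j$. For $\nu=0$ the average loss would be $\Psi(x)+\frac\mu2\|w\|^2$.

**Curvature.** Each $E_j$, and each summand of $U_j$, has the form $\phi(\ell(w)-ct(w))$. Here $\ell$ is affine, $c\in\{1,2\}$, and $\phi'$ is Lipschitz and piecewise linear. We have $\|\nabla t\|\le\nu$, $\|\nabla^2t\|\le\nu/\langle w\rangle$ and $|\phi'|=O(\langle w\rangle)$. So the Hessian of such a term is $\phi''\nabla\ell\nabla\ell^\top+O(\nu)$ almost everywhere.

At most one summand of $U_j$ is nonzero, and the terms $E_j$ of one client involve disjoint pairs $x_{j-1},x_j$. For small $\mu$ and $\nu$ this gives

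$$-2I\preceq\nabla^2L_i\preceq(4n^2/q)I\quad\text{almost everywhere}.\tag{13}$$

The gradients are locally Lipschitz, so A1 holds with $\rho=2$ and $\beta=4n^2/q$. The bounds (13) persist after deleting any terms $E_j$ or $U_j$.

**Gradient.** We have $\nabla L(w)=\sum_j\xi_je_j+\mu w+O(\nu\langle w\rangle)$. By Lemma 4(3), we can choose $\mu$ so that $\mu(1+\|x\|)\le\|\xi\|/10$ whenever $\|\xi\|\ge\xi_*$. On that set, $Y=\|\sum_j\xi_je_j+\mu w\|$ is at least $0.9\|\xi\|$. Splitting $w$ along the span of the $e_j$ and its complement also gives $\mu\langle w\rangle\le2Y$.

Choose $\nu$ so that the error term is at most $\mu\langle w\rangle/8$ everywhere. Then

$$\|\nabla L(w)\|\ge\max\{\|\xi\|/2,\ 3\mu\langle w\rangle/8\}\quad\text{if }\|\xi\|\ge\xi_*.\tag{14}$$

Elsewhere, $\|\nabla L(w)\|\ge\mu\|w\|-\xi_*-\mu\langle w\rangle/8$. Thus $\|\nabla L(w)\|\le\sqrt n$ implies $\|w\|\le R_0$, for some $R_0$ independent of $\nu$ and $d$. We further require $\nu(1+R_0+\sqrt n)\le1/8$ and $\sqrt2+2\nu\sqrt D\le2$.

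**Dissimilarity.** The sum of $\nabla E_j$ over either parity has norm at most $(\sqrt2+2\nu\sqrt D)\|F\|\le2\|F\|$. If $F\ne0$, then $\|\xi\|>\xi_*$, so Lemma 4 and (14) bound this norm by $384n\|\nabla L\|$. The same bound is trivial if $F=0$. Hence, at every point,

$$\|\nabla L_i\|\le\Big(769n+\frac{384n}q1_{\{i\text{ is in a group}\}}\Big)\|\nabla L\|.$$

For all $r\in[1,2]$ it follows that

$$\big(\mathbb E_i\|\nabla L_i\|^r\big)^{1/r}\le1600\,n\,q^{1/r-1}\|\nabla L\|.\tag{15}$$

**Initial gap.** At $z^0=\sum_{j\le n}(1-j/n)e_j$ we have $L(z^0)\le n$. Since $L\ge-D/4$, the gap is at most $D/2$.

### B.3. Proof for Theorem 2

Draw the orthonormal family uniformly at random. Consider a method with

$$R\le\frac D{20\min\{1,Cq\}}.\tag{16}$$

**Progress.** Define a level $k$, initially $n$. It increases by one after each round in which an owner of $k+1$ is active. The level depends only on the active sets, and its expected increase per round is at most $\min\{1,Cq\}$. By Markov's inequality, the final level is at most $n+D/2\le D-n$ with probability at least $9/10$. Condition on such active sets and on the method's random seed.

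**Truncated answers.** In a round that starts at level $k$, put $k_i=k+1$ if client $i$ owns $k+1$, and $k_i=k$ otherwise. In both cases client $i$ does not own $k_i+1$. Answer its queries using the loss with all $E_j$ and $U_j$, $j>k_i$, deleted.

In this interaction, each query point or proximal answer $w$ of client $i$ is a function of $e_1,\dots,e_{k_i}$. Given these vectors, each $e_l$ with $l>k_i$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives

$$\Pr\big(|\langle e_l,w\rangle|\ge t(w)\big)\le\frac1{\nu^2(d-D)}.$$

The same estimate holds for the output $z$ and $l>D-n$. There are at most $(2RCQ+1)D$ such events. For large $d$, none occurs with probability at least $9/10$.

In that case all deleted terms vanish in a neighborhood of each query point and proximal answer. Values and gradients then agree with the true ones. Each truncated proximal answer is stationary for the true proximal objective, which is strongly convex by (13), so it is the true answer. The two interactions therefore coincide.

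**The output is not stationary.** On these events, suppose $\|G(z)\|\le\sqrt n/544$. Then $\|\hat z\|\le R_0$ and $\|z-\hat z\|\le\sqrt n/2176$, so $t(z)\le1/8$. The last $n$ chain coordinates of $z$ are below $1/8$. Since $\|z-\hat z\|<\sqrt n/8$, one of these coordinates of $\hat z$ is below $1/4$. Lemma 4(2) and (14) now give $\|G(z)\|>\sqrt n/544$, a contradiction.

By averaging, some fixed orthonormal family has $\|G(z)\|>\sqrt n/544$ with probability at least $4/5$.

**Scaling.** Replace $L_i(w)$ by $\frac{\rho\lambda^2}2L_i(w/\lambda)$ and $z^0$ by $\lambda z^0$, with

$$\lambda=\frac{4352\epsilon}{\rho\sqrt n},\qquad D=4n\Big\lfloor\frac{\rho\Delta}{4352^2\epsilon^2}\Big\rfloor.$$

The scaled instance has lower curvature $-\rho$, smoothness $2\rho n^2/q$ and gap at most $\Delta$. It still satisfies (15). With probability at least $4/5$ we have $\|G(z)\|>4\epsilon$, and hence $\|\nabla L(z)\|>2\epsilon$. Both guarantees fail under (16), so every successful method has

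$$R=\Omega\Big(\frac n{\min\{1,Cq\}}\cdot\frac{\rho\Delta}{\epsilon^2}\Big).$$

For part 1, take $q=\lfloor N/2\rfloor/N\ge1/3$ and $n=\lfloor\min\{B_1/3200,\sqrt{\beta/(6\rho)}\}\rfloor$. Then $n=\Omega(B_*)$, the smoothness is at most $\beta$, and (15) gives A2.

For part 2, put $q_0=(1600/B_p)^{p'}\le1/4$, and take $n=1$ and $q=\lceil Nq_0\rceil/N$. Since $Nq_0\ge1$, we have $q_0\le q\le2q_0\le1/2$. The smoothness is at most $2\rho/q_0\le\beta$, and (15) again gives A2. Finally, $1/(Cq)=\Omega_p(B_p^{p'}/C)$. ∎
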